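# How Large Can a Single Dominance Only Domain Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approval election satisfies *Single Dominance Only* (SDO) if a committee is Pareto optimal whenever none of its members is dominated by a non-member. Schünke proved that Candidate Interval and Voter Interval guarantee this property. On a fixed axis, they admit quadratically many ballots and supporter sets, respectively. We ask how large a domain guaranteeing SDO can be.

For ballots over $m$ candidates, the answer is cubic. We construct SDO domains with at least $\frac43\sin^2(\pi/18)\,m^3>0.0402\,m^3$ ballots. We also show that, for large $m$, none has more than $(\frac1{24}-\varepsilon)m^3<0.0417\,m^3$ ballots, for an absolute constant $\varepsilon>0$. The exact leading constant remains open. If only improvements that exchange two candidates have to be detected, the constant is exactly $\frac1{24}$.

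For supporter sets over $n$ voters, we require SDO to survive the arrival of one voter who approves a single candidate. The maximum is then exactly $n^2-n+2$, about twice the size of Voter Interval.

## 1 Introduction

In approval-based multiwinner voting, each voter names the candidates they find acceptable, and a committee of a given size is elected. A basic requirement is Pareto optimality: no other committee should be at least as good for all voters and better for one. Verifying this is coNP-complete (Aziz and Monnot, 2020), and an improvement may have to replace many members at once.

Schünke (2026) introduced the Single Dominance Only (SDO) property for elections in which it suffices to compare candidates one against one. Under SDO, Pareto optimal committees can be extended by one member and can be reconfigured into each other directly. A Pareto optimal committee satisfying the proportionality axiom EJR+ can then be found in polynomial time.

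Suppose, for example, that a faculty elects a council and wants these guarantees however its members vote. It could arrange the $m$ candidates on an axis and accept only intervals as ballots. This ensures SDO and leaves each voter about $m^2/2$ options. Could the faculty offer substantially more choice, and where is the limit? For majority voting, the corresponding question is the classical search for large Condorcet domains (Fishburn, 1997). To our knowledge, it has not been asked for the efficiency of committees.

### 1.1 Our Contribution

Let $f(m)$ be the largest size of a set of ballots over $m$ candidates such that every election using only these ballots satisfies SDO. Let $f_2(m)\ge f(m)$ be the corresponding maximum when only improvements that exchange two candidates must imply an improvement that exchanges one. Put

$$\tau=2\sin(\pi/18),\qquad \gamma=\tau^2/3=0.040205\ldots$$

In Section 3, we prove that

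$$\gamma\le\liminf_{m\to\infty}\frac{f(m)}{m^3}\le\limsup_{m\to\infty}\frac{f(m)}{m^3}<\lim_{m\to\infty}\frac{f_2(m)}{m^3}=\frac1{24}.$$

This determines $f(m)$ asymptotically up to a factor below $1.037$.

The lower bound comes from a recursive construction, which we call a *Cantor domain*. On these domains, every Pareto optimal committee is even fractionally Pareto optimal. For the upper bound, we reduce the counting of ballots to a Turán problem for triples of candidates. The strict inequality uses a computer-assisted stability theorem of Bodnár et al. (2024). The remaining arguments for these bounds are self-contained.

In Section 4, we restrict the supporter sets of the candidates instead, as Voter Interval does. This question is degenerate unless SDO is required to survive one additional vote for a single candidate. With this requirement, the maximum for $n$ voters is exactly $n^2-n+2$.

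### 1.2 Related Work

Candidate Interval and Voter Interval are due to Elkind and Lackner (2015), and Schünke (2026) showed that both imply SDO. Becker et al. (2026) proved that Pareto optimality and fractional Pareto optimality coincide on the more general linearly consistent profiles of Pierczyński and Skowron (2022). They also showed that committee monotonicity and connectedness fail in the unrestricted domain.

In none of these restricted profiles do three voters approve exactly the three different pairs out of some three candidates. By the Sauer–Shelah lemma, such profiles have at most $\binom{m+1}2+1$ distinct ballots and at most $\binom{n+1}2+1$ distinct supporter sets. Our constructions exceed both bounds.

The smallest violation of SDO involves a 4-cycle, which is studied as the forbidden configuration $I_2\times I_2$ (Anstee and Sali, 2024). It is known that the largest set families avoiding it have cubic size, by the product of three chains and the Sauer–Shelah lemma. This product is the starting point of our constructions. Our results give the leading constant $\frac1{24}$ for this problem, which we have not found in the literature. For other connections between four-element traces and Turán problems, see Frankl and Wang (2023).

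The hypergraph that arises in our upper bound is the tight 5-cycle minus an edge. Mubayi, Pikhurko and Sudakov (2011) conjectured that its Turán density is $\frac14$, attained by iterating a complete tripartite hypergraph. This was proved by Bodnár et al. (2024) and by Lidický, Mattes and Pfender (2024).

## 2 Preliminaries

A *voting instance* consists of a set $C$ of $m$ candidates, voters $V=\{1,\dots,n\}$ with ballots $A_i\subseteq C$, and a committee size. We call $V(c)=\{i: c\in A_i\}$ the *supporter set* of $c$. We write $B+c$ for $B\cup\{c\}$ and $H_j$ for the $j$-th harmonic number.

A committee $W'$ *dominates* a committee $W$ of the same size if $|A_i\cap W'|\ge|A_i\cap W|$ for all voters $i$, with at least one strict inequality. An undominated committee is *Pareto optimal*. A committee $W$ is *fractionally Pareto optimal* if it is not dominated by any $p\in[0,1]^C$ with entries summing to $|W|$, where voter $i$ values $p$ at $\sum_{c\in A_i}p(c)$.

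Candidate $d$ dominates candidate $c$ if $V(c)\subsetneq V(d)$. A committee is *swap-stable* if no member is dominated by a non-member. Every Pareto optimal committee is swap-stable. An instance satisfies *SDO* if the converse holds.

A *ballot domain* is a nonempty family $\mathcal D\subseteq2^C$. An instance is *over* $\mathcal D$ if all its ballots belong to $\mathcal D$.

- $\mathcal D$ is an *SDO domain* if all instances over $\mathcal D$, for all committee sizes, satisfy SDO.
- $\mathcal D$ is *pair-safe* if, in all instances over $\mathcal D$, no swap-stable committee $W$ is dominated by a committee $W'$ with $|W\setminus W'|=2$.

The largest sizes of such domains are $f(m)$ and $f_2(m)$, respectively.

The *trace* of $\mathcal D$ on $Y\subseteq C$ is $\mathcal D|_Y=\{B\cap Y:B\in\mathcal D\}$. A set *separates* the ordered pair $(c,d)$ if it contains $c$ but not $d$. A *list* is a linearly ordered finite set. Its *prefixes* include the empty set and the whole list.

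## 3 Ballot Domains

### 3.1 Characterization of SDO Domains

We first remove the reference to voters and committees from our definitions.

**Definition 3.1.** Let $U,S\subseteq C$ be disjoint sets of the same size $r\ge1$. The *gain* of a ballot $B$ is $|B\cap S|-|B\cap U|$. We call $(U,S)$ an *obstruction of size $r$* in $\mathcal D$ if

1. every pair in $U\times S$ is separated by a ballot of $\mathcal D$ with nonnegative gain, and
2. some ballot of $\mathcal D$ has positive gain.

**Lemma 3.2.** *A domain is an SDO domain if and only if it has no obstruction. It is pair-safe if and only if it has no obstruction of size two.*

*Proof.* Given an obstruction, create one voter for each ballot of nonnegative gain. Let $W$ consist of all candidates $c'$ with $V(c')\supseteq V(c)$ for some $c\in U$. Then $W$ is swap-stable and contains $U$. By the first condition, it avoids $S$. By the second, $(W\setminus U)\cup S$ dominates $W$.

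Conversely, let a swap-stable committee $W$ be dominated by $W'$, and put $U=W\setminus W'$ and $S=W'\setminus W$. As long as some $c\in U$ and $d\in S$ have equal supporter sets, delete both. No voter's gain changes, so $U$ and $S$ remain nonempty. Afterwards, swap-stability gives $V(c)\not\subseteq V(d)$ for all $(c,d)\in U\times S$. Hence $(U,S)$ is an obstruction.

For the second statement, note that obstructions of size one do not exist. ∎

Both properties are therefore inherited by traces. They are also preserved by complementing all ballots, which exchanges the roles of $U$ and $S$.

For $r=2$, the first condition says that all four sets $\{c,d\}$ with $c\in U$ and $d\in S$ belong to $\mathcal D|_{U\cup S}$. We call this a *4-cycle trace*.

### 3.2 Cantor Domains

Our construction starts with three ranked lists and lets a voter approve a prefix of each. This gives about $m^3/27$ ballots. We then repeat the construction inside the first and the last list.

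**Definition 3.3.** The set of prefixes of a list $C$ is a *Cantor domain* on $C$. Further, let $C$ be cut into consecutive nonempty *blocks* $L,M,R$, and let $\mathcal D_L$ and $\mathcal D_R$ be Cantor domains on $L$ and $R$. Then the following ballots form a Cantor domain on $C$:

- Type 1: all unions of a prefix of $L$, a prefix of $M$ and a prefix of $R$.
- Type 2: all ballots $B\in\mathcal D_L$.
- Type 3: all ballots $L\cup M\cup B$ with $B\in\mathcal D_R$.

To exclude obstructions, we look for a pair that no ballot of nonnegative gain separates. Our induction needs a stronger statement about real weights.

Fix $w\colon C\to\mathbb R$, write $w(B)=\sum_{c\in B}w(c)$, and put $t=w(C)$. For a real number $s$, let $s^+=\max(s,0)$ and $s^-=\min(s,0)$. Candidates are *positive* or *negative* according to their weight. The list is *mixed* if it has candidates of both signs. It is *tame* if every prefix has weight at most $t^+$.

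Let $c$ be negative and $d$ positive. The pair $(c,d)$ is *inverted* if $d$ precedes $c$. It is *blocked* if

- every ballot separating it has weight less than $t^+$, and
- every prefix separating it has weight less than $t^-$.

No prefix separates an inverted pair, so for such pairs only the first condition matters.

**Lemma 3.4.** *For every Cantor domain on $C$ and every $w$, the following hold.*

1. *If $C$ is not tame, some inverted pair is blocked.*
2. *If $C$ is mixed, some pair is blocked.*

*Proof.* We use induction on $|C|$ and the following symmetry. Reverse the list, complement all ballots and negate $w$. This yields a Cantor domain in which $L$ and $R$ have changed roles. The ballot $C\setminus B$ now has weight $w(B)-t$, and both thresholds $t^\pm$ also shift by $-t$. So tameness is preserved, and $(c,d)$ is blocked or inverted exactly if $(d,c)$ is so afterwards.

Suppose first that the domain consists of the prefixes. Then every inverted pair is blocked. If there is none, all negative candidates precede all positive ones, and $C$ is tame. If $C$ is also mixed, take its last negative and its first positive candidate. A prefix separating them has the total weight of the negative candidates, which is less than $t^-$. So this pair is blocked.

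Now let there be blocks $L,M,R$ with weights $t_L,t_M,t_R$. We may assume that no inverted pair is blocked, as both statements hold otherwise. Every ballot meets $M$ in a prefix, so $M$ contains no inverted pair. By the preceding paragraph, $M$ is tame. If $M$ is mixed, it contains a pair whose separating prefixes of $M$ have weight less than $t_M^-$.

**Step 1: Two observations.** The first is:

$$\text{If }t_L\le t^+,\text{ then }L\text{ is tame. If }t_L+t_M\le t^+,\text{ then }R\text{ is tame.}\tag{1}$$

Indeed, if $L$ is not tame, it has an inverted pair that is blocked in $\mathcal D_L$. Only ballots of type 2 separate this pair, and they have weight less than $t_L^+\le t^+$. This contradicts our assumption. The claim about $R$ is symmetric.

For the second observation, let $X,Y,Z$ be the three blocks in any order such that $Y$ precedes $Z$.

$$\text{If }Y\text{ has a positive candidate, }Z\text{ has a negative one, and }X\text{ is tame, then }t_Z+t_X^+\ge t^+.\tag{2}$$

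To see this, let $d$ be the first positive candidate of $Y$ and $c$ the last negative candidate of $Z$. The pair $(c,d)$ is inverted, so some ballot of weight at least $t^+$ separates it. Ballots of type 2 omit $c$ and ballots of type 3 contain $d$, so this ballot has type 1. Its parts in $Y$, $Z$ and $X$ weigh at most $0$, $t_Z$ and $t_X^+$.

**Step 2: $C$ is tame.** Suppose that $t_L>t^+$. Then $t_L>0$ and $t_M+t_R<0$.

- If $t_R<0$, then (2) with $(Y,Z)=(L,R)$ gives $t_R+t_M^+\ge0$, which is false.
- If $t_R\ge0$, then $t_M<0$ and $t_L+t_M\le t$, so $R$ is tame by (1). Now (2) with $(Y,Z)=(L,M)$ gives $t_M+t_R\ge0$, which is false.

Hence $t_L\le t^+$, and by symmetry $t_L+t_M\le t^+$. By (1), all three blocks are tame. Every prefix of $C$ thus weighs at most $\max(0,t_L,t_L+t_M,t)=t^+$. This proves the first statement.

**Step 3: Finding a blocked pair.** Let $C$ be mixed.

Suppose that $L$ is mixed and $t_M,t_R\ge0$. Take a pair that is blocked in $\mathcal D_L$. Separating ballots of type 1 weigh less than $t_L^-+t_M+t_R\le t$. Those of type 2 weigh less than $t_L^+\le t^+$, and there are none of type 3. Separating prefixes weigh less than $t_L^-\le t^-$. So the pair is blocked in $C$. Symmetrically, we are done if $R$ is mixed and $t_L,t_M\le0$.

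Assume that neither situation occurs. By symmetry, we may also assume $t_M\ge0$.

We claim that $t_R\ge0$. Suppose that $t_R<0$. If $M$ has a positive candidate, then (2) gives $t_R+t_L^+\ge t^+$, which forces $t_L>0$ and then $t_M=0$. If it has none, then $t_M=0$ as well. So $L$ has no positive candidate, since otherwise (2) would give $t_R\ge0$. Then $M$ has none either, as this forced $t_L>0$. Hence $R$ is mixed and $t_L,t_M\le0$, which we excluded.

It follows that $L$ is not mixed. If $L$ had a positive candidate, then $t_L>0$ and a negative candidate would lie in $M$ or $R$. Then (2) would give $t_M+t_R\ge t$, which is false. So $L$ has no positive candidate. We distinguish three cases.

*Case 1: $M$ is mixed and $t_Lt_R=0$.* Take the pair in $M$ found above. Only ballots of type 1 separate it, and they weigh less than $t_R\le t^+$. Separating prefixes weigh less than $t_L\le t^-$. So the pair is blocked.

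*Case 2: Case 1 does not apply and $t_M>0$.* If $t_L=0$, then neither $L$ nor $M$ has a negative candidate. So $R$ has one, and (2) gives $t_R\ge t$, which is false. Thus $t_L<0$.

Let $c$ be the last negative candidate of $L$ and $d$ the first positive candidate of $M$. Separating ballots of type 1 weigh at most $t_L+t_R<t$. Those of type 2 have negative weight, and there are none of type 3. Separating prefixes weigh at most $t_L<t^-$. So $(c,d)$ is blocked.

*Case 3: Case 1 does not apply and $t_M=0$.* Then $R$ is not mixed, so it has no negative candidate. If $t_L=0$ or $t_R=0$, then $M$ has a candidate of nonzero weight and is mixed, which is Case 1. Thus $t_L<0<t_R$.

Let $c$ be the last negative candidate of $L$ and $d$ the first positive candidate of $R$. Separating ballots of types 1 and 2 have negative weight. Those of type 3 weigh at most $t-w(d)<t$. Separating prefixes weigh at most $t_L<t^-$. So $(c,d)$ is blocked. ∎

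**Theorem 3.5.** *In every instance over a Cantor domain, every swap-stable committee is fractionally Pareto optimal. In particular, Cantor domains are SDO domains. Moreover, $f(m)\ge\gamma m^3$ for all $m$.*

*Proof.* Suppose that $p$ dominates a swap-stable committee $W$, and let $w=p-\mathbf 1_W$. Then $w(C)=0$ and $w(A_i)\ge0$ for all voters, with one strict inequality. Negative candidates lie in $W$ and positive ones lie outside.

While a negative and a positive candidate have the same supporter set, move weight between them until one has weight zero. This preserves all the properties above, so $C$ remains mixed. By Lemma 3.4, some pair $(c,d)$ is blocked. Since $t^+=0$, no voter's ballot separates it. Hence $V(c)\subsetneq V(d)$, contradicting swap-stability.

We now construct a Cantor domain $\mathcal D_m$ with at least $\gamma m^3$ ballots. For $m\le5$, the $m+1$ prefixes suffice. For $m\ge6$, choose $|L|=|R|=a=\lfloor\tau m\rfloor$ and $|M|=b=m-2a$. Then $a,b\ge2$. Each ballot of $\mathcal D_L$ or $\mathcal D_R$ that is not a prefix yields a new ballot. By induction,

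$$|\mathcal D_m|=(a+1)^2(b+1)+2\bigl(|\mathcal D_a|-a-1\bigr)\ge a^2b+2\gamma a^3+(a^2+2ab+b-1).$$

The last bracket is at least $4a+2b=2m$. The other terms add up to $m^3\varphi(a/m)$, where $\varphi(s)=s^2(1-2s)+2\gamma s^3$.

The identity $\tau^3=3\tau-1$ gives $\varphi(\tau)=\gamma$ and $\varphi'(\tau)=0$. As $\varphi''\ge-3$ on $[0,\tau]$, we obtain $m^3\varphi(a/m)\ge\gamma m^3-\frac32m$. Hence $|\mathcal D_m|\ge\gamma m^3$. ∎

Consequently, the results of Schünke (2026) on monotonicity, reconfiguration and EJR+ apply to domains with cubically many ballots.

### 3.3 An Upper Bound

We call $X\subseteq C$ *free* in $\mathcal D$ if there is a set $B\subseteq C\setminus X$, called a *base* of $X$, such that $B\cup Z\in\mathcal D$ for all $Z\subseteq X$. For each free triple $xyz$, we fix a base $B_{xyz}$.

We first show that at most about a quarter of all triples are free. We then recover the number of ballots from the free triples of random traces.

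**Lemma 3.6.** *Let $\mathcal D$ be pair-safe.*

1. *The bases of any pair $\{x,y\}$ form a chain under inclusion.*
2. *Let $axy$ and $a'xy$ be distinct free triples. After possibly exchanging $a$ and $a'$, we have $a'\notin B_{axy}$ and $a\in B_{a'xy}$. We denote this by $a\succ_{xy}a'$.*
3. *If $a\succ_{xy}a'$, every ballot separating $(a',a)$ contains both or neither of $x,y$.*

*Proof.* Suppose that one base of $\{x,y\}$ separates $(a,a')$ and another separates $(a',a)$. Then $ax$, $ay$, $a'x$, $a'y$ and $axy$ are traces on these four candidates. So $(\{a,a'\},\{x,y\})$ is an obstruction.

For the second statement, the sets $B_{axy}$, $B_{axy}+a$, $B_{a'xy}$ and $B_{a'xy}+a'$ are bases of $\{x,y\}$. If both $a'\in B_{axy}$ and $a\in B_{a'xy}$ hold, the first and third sets are incomparable. If neither holds, the second and fourth are incomparable. So exactly one holds.

For the third statement, the traces on $\{a,a',x,y\}$ include $aa'$ and all subsets of $\{a,x,y\}$. A further trace $a'y$ would make $(\{a,y\},\{a',x\})$ an obstruction. The trace $a'x$ is excluded symmetrically. ∎

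A *3-graph* is a family of triples, called edges. We write $K_4^-=\{xab,xac,xbc\}$ and $C_5^-=\{123,234,345,451\}$.

**Lemma 3.7.** *The free triples of a pair-safe domain contain neither $K_4^-$ nor $C_5^-$.*

*Proof.* Given a copy of $K_4^-$, we may assume $b\succ_{xa}c$. Both $B_{xbc}+c$ and $B_{xbc}+c+x$ separate $(c,b)$, and one of them contains exactly one of $x,a$. This contradicts Lemma 3.6.

Now consider a copy of $C_5^-$. Complementing all ballots reverses the relations $\succ$, so we may assume $1\succ_{23}4$. In particular, $4\notin B_{123}$. We apply Lemma 3.6 repeatedly.

- If $1\notin B_{345}$, then $B_{345}+4$ and $B_{345}+3+4$ both separate $(4,1)$, and one of them contains exactly one of $2,3$. So $1\in B_{345}$. Hence $1\succ_{45}3$ and $3\notin B_{451}$.
- The ballot $B_{123}+3$ separates $(3,1)$ and omits $4$. Hence $5\notin B_{123}$.
- The ballot $B_{451}+4$ separates $(4,1)$ and omits $3$. Hence $2\notin B_{451}$.

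Therefore $B_{123}+2+3$ separates $(2,5)$, and $B_{451}+4+5$ separates $(5,2)$. Each of them contains exactly one of $3,4$. So neither $5\succ_{34}2$ nor $2\succ_{34}5$ holds, a contradiction. ∎

The density $\frac14$ in the next lemma is known (Bodnár et al., 2024; Lidický, Mattes and Pfender, 2024). We need an explicit bound for every number of vertices, so we include a direct count. It uses the inequality behind the friendship paradox (Feld, 1991).

**Lemma 3.8.** *A 3-graph on $j$ vertices that contains neither $K_4^-$ nor $C_5^-$ has at most $\frac14\binom{j+1}3$ edges.*

*Proof.* Call $v$ a *center* of the triple $vbb'$ if $vbc$ and $vb'c$ are edges for some $c$. An edge has no center, as this would give $K_4^-$. No triple has two centers $v$ and $b$. Indeed, the edges $b'cv$, $cvb$, $vbc'$ and $bc'b'$ would form $C_5^-$ if $c\ne c'$, and would contain $K_4^-$ if $c=c'$.

Consider the graph of all pairs that form an edge with $v$, and let it have $e_v$ edges. A non-isolated vertex $u$ of this graph shares a neighbor with at least $\bar d(u)-1$ other vertices, where $\bar d(u)$ is the average degree of its neighbors. We have

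$$\sum_u\bar d(u)=\sum_{\text{edges }uu'}\left(\frac{\deg u'}{\deg u}+\frac{\deg u}{\deg u'}\right)\ge2e_v.$$

So $v$ is the center of at least $e_v-\frac{j-1}2$ triples. If the 3-graph has $e$ edges, summing over $v$ gives $e+3e-\binom j2\le\binom j3$. ∎

**Lemma 3.9.** *Let $\mathcal D$ be a pair-safe domain on $m$ candidates. Suppose that, for each $i\ge1$ and each trace on $i+2$ candidates, at most a fraction $\rho_i$ of the triples is free in that trace. Then*

$$|\mathcal D|\le1+m+\sum_{j=0}^{m-2}(m-1-j)(1+\rho_1+\dots+\rho_j).$$

*Proof.* Let $g(j)$ be the average size of a trace on $j$ candidates. Draw distinct candidates $x,y,z_1,\dots,z_j$ uniformly at random, and put $Y_i=\{z_1,\dots,z_i\}$ and $Y=Y_j$. Then $g(j+2)-2g(j+1)+g(j)$ is the expectation of

$$\bigl|\mathcal D|_{Y+x+y}\bigr|-\bigl|\mathcal D|_{Y+x}\bigr|-\bigl|\mathcal D|_{Y+y}\bigr|+\bigl|\mathcal D|_Y\bigr|.$$

A member of $\mathcal D|_Y$ contributes $1$ to this expression if it has all four extensions to $Y+x+y$. It contributes $-1$ if it has exactly two extensions and they differ in both $x$ and $y$. Otherwise it contributes $0$. So the expression is at most the number of bases of $\{x,y\}$ in $\mathcal D|_{Y+x+y}$.

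By Lemma 3.6, these bases form a chain. For two consecutive bases, let $z_i$ be the candidate of smallest index in their difference. On $Y_i$, the two bases differ only in $z_i$, so $xyz_i$ is free in $\mathcal D|_{Y_i+x+y}$. Different consecutive pairs give different indices $i$.

Conditioned on the set $Y_i+x+y$, the triple $xyz_i$ is uniformly random. It is therefore free with probability at most $\rho_i$. Hence

$$g(j+2)-2g(j+1)+g(j)\le1+\rho_1+\dots+\rho_j.$$

Summing twice, with $g(0)=1$, $g(1)\le2$ and $g(m)=|\mathcal D|$, proves the claim. ∎

**Theorem 3.10.** *For all $m$,*

$$\frac{m^3}{24}\le f_2(m)\le\frac14\binom m3+\Bigl(1+\frac34H_m\Bigr)\binom m2+m+1.$$

*The same bounds hold for the largest family without a 4-cycle trace. In particular, $f(m)\le m^3/24+O(m^2\log m)$.*

*Proof.* By Lemmas 3.7 and 3.8, we may take $\rho_i=\frac14+\frac3{4i}$ in Lemma 3.9. The upper bound follows from $\sum_j(m-1-j)=\binom m2$ and $\sum_j(m-1-j)j=\binom m3$.

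A family without a 4-cycle trace is pair-safe, so it remains to construct such a family of size at least $m^3/24$. On at most one candidate, take all subsets. Otherwise, cut the list into three consecutive blocks whose sizes $a,b,c$ differ by at most one. Take all unions of three prefixes, and all ballots of the same construction on each block.

Consider four candidates. If they lie in one block, they carry no 4-cycle trace by induction. Otherwise, some block contains two or three of them. A two-element trace meeting two blocks comes from a union of prefixes. It therefore joins candidates that come first among the four in their respective blocks. So the first candidate in the repeated block would be a cut vertex of the cycle, which is impossible.

The number $N(m)$ of nonempty ballots satisfies

$$N(m)\ge abc+ab+bc+ca+N(a)+N(b)+N(c).$$

We use the identity

$$\frac{(a+b+c)^3-a^3-b^3-c^3}{24}=abc+\frac{a(b-c)^2+b(c-a)^2+c(a-b)^2}{8}.\tag{3}$$

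Its last term is at most $m/8\le ab+bc+ca$. Induction now gives $N(m)\ge m^3/24$. ∎

### 3.4 Larger Obstructions

The last construction recurses into three blocks, whereas Cantor domains recurse into two. We now show that this difference is necessary.

Let $F$ be the 3-graph consisting of three disjoint triples $X,Y,Z$ and the 27 triples with one vertex in each.

**Lemma 3.11.** *The free triples of an SDO domain do not contain $F$.*

*Proof.* Suppose they do. For $x,x'\in X$, the relation $x\succ_{yz}x'$ does not depend on $y\in Y$ and $z\in Z$. Indeed, suppose that $x\succ_{yz}x'$ and $x'\succ_{y'z}x$. Then $B_{x'y'z}+x'$ and $B_{x'y'z}+x'+z$ both separate $(x',x)$, and one of them contains exactly one of $y,z$. This contradicts Lemma 3.6. The same argument applies to a change of $z$.

The relation is transitive because the bases of $\{y,z\}$ form a chain. So it orders $X$ as $x_1\succ x_2\succ x_3$, and likewise for $Y$ and $Z$. The base of $x_iy_jz_k$ meets $X$ in the predecessors of $x_i$, and likewise for $Y$ and $Z$. Thus all unions of prefixes of $X$, $Y$ and $Z$ occur as traces.

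The ballot $B_X+x_2$ separates $(x_2,x_1)$. By Lemma 3.6, $B_X$ contains all or none of the other six candidates. The same holds for $B_Y$ and $B_Z$. Two of the three behave alike. After complementing and renaming if necessary, $B_X$ and $B_Y$ contain none of the other six.

Put $U=\{x_3,y_3,z_1,z_2\}$ and $S=\{x_1,x_2,y_1,y_2\}$. The traces

$$x_3x_1,\quad x_3x_2,\quad y_3y_1,\quad y_3y_2,\quad z_1z_2x_1x_2,\quad z_1z_2y_1y_2$$

have gain zero, and together they separate all pairs in $U\times S$. The trace $\{x_1\}$ has positive gain. So $(U,S)$ is an obstruction. ∎

Call a 3-graph *recursive* if it has at most two vertices, or if it consists of all transversal triples of a partition into three nonempty parts together with a recursive 3-graph on each part. We use Theorem 1.2 of Bodnár et al. (2024):

> For every $\eta>0$, there are $\delta>0$ and $j_0$ such that every $C_5^-$-free 3-graph on $j\ge j_0$ vertices with at least $\frac14\binom j3-\delta j^3$ edges becomes a subgraph of a recursive 3-graph after at most $\eta j^3$ edges are deleted.

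**Theorem 3.12.** *There is an $\varepsilon>0$ such that $f(m)\le(\frac1{24}-\varepsilon)m^3$ for all sufficiently large $m$.*

*Proof.* By Lemma 3.9, it suffices to show that the fraction of free triples in SDO domains on $j$ candidates is eventually bounded by a constant below $\frac14$.

Suppose not. Then there are 3-graphs $G$ of free triples, with $j\to\infty$ vertices and $j^3/24-o(j^3)$ edges. By Lemma 3.7 and the quoted theorem, all but $o(j^3)$ edges of $G$ lie in a recursive 3-graph $G'$.

Define the *deficit* of a 3-graph on $s$ vertices as $s^3/24$ minus its number of edges. By (3), the deficit of a recursive 3-graph with parts of sizes $a,b,c$ equals the deficits of the parts plus the last term of (3). All these quantities are nonnegative. Hence $G'$ has deficit $o(j^3)$, as does each of its parts at every depth. Moreover, only $o(j^3)$ edges of $G'$ are missing from $G$.

Starting at the top, repeatedly pass to a largest part while the current size $s$ is at least $j/2$. A split with $a\ge b\ge c$ and $c\le s/10$ contributes at least

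$$b(a-c)^2/8\ge(s-a)j^2/576$$

to the deficit. The values $s-a$ along the way add up to at least $j/2$, so not all splits are of this kind.

Some split therefore has three parts of size at least $j/20$, each spanning $\Omega(j^3)$ edges. Choosing one edge in each part gives $\Omega(j^9)$ copies of $F$ in $G'$. Every edge lies in $O(j^6)$ of them, so some copy lies in $G$. This contradicts Lemma 3.11. ∎

## 4 Supporter Domains

We now fix the voters $V=\{1,\dots,n\}$ and a family $\mathcal F\subseteq2^V$. We allow any number of candidates with supporter sets in $\mathcal F$, including repetitions.

If $\mathcal F$ consists of all sets of size $\lfloor n/2\rfloor$, then all committees of a given size have the same total number of approvals. No committee is dominated, so this exponentially large family satisfies SDO vacuously. A single additional vote can destroy this, which motivates the following definition.

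**Definition 4.1.** The family $\mathcal F$ is *robustly SDO* if every instance with supporter sets in $\mathcal F$ satisfies SDO, and still does so after adding one voter who approves a single candidate.

Let $P_j=\{1,\dots,j\}$ for $0\le j\le n$. Let $\mathcal F_n$ consist of all sets that differ from some $P_j$ in at most one voter. Thus each candidate is supported by the voters up to some point of an axis, with at most one exception.

The following proof adapts Schünke's idea of cancelling two candidates from a minimal counterexample.

**Lemma 4.2.** *There are no disjoint nonempty candidate sets $U,S$ of equal size, with supporter sets in $\mathcal F_n$, such that every voter has nonnegative gain and every pair in $U\times S$ is separated by some voter's ballot.*

*Proof.* Take a counterexample minimizing $n+|U|$. Then $|U|\ge2$.

For $c\in U$ and $d\in S$, we have $V(c)\not\subseteq V(d)$ by assumption. If $V(d)\subseteq V(c)$, deleting $c$ and $d$ lowers no voter's gain and gives a smaller counterexample. So supporter sets from opposite sides are incomparable.

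Deleting a voter and renumbering maps $\mathcal F_n$ into $\mathcal F_{n-1}$. By minimality, every voter therefore separates some pair. As gains are nonnegative and $|U|=|S|$, every voter approves a candidate on each side and disapproves a candidate on each side.

No supporter set contains $V\setminus\{i\}$ for a voter $i$. Otherwise, it would contain the supporter set of a candidate on the opposite side whom $i$ disapproves. Hence all supporter sets have at most $n-2$ elements.

The members of $\mathcal F_n$ that contain voter $n$ and have at most $n-2$ elements are of the form $P_j\cup\{n\}$. These sets are nested. But voter $n$ approves a candidate on each side, a contradiction. ∎

The same proof works for intervals, as the intervals containing $n$ are nested. So the argument below also shows that Voter Interval is robustly SDO.

**Theorem 4.3.** *The largest robustly SDO family on $n\ge1$ voters has exactly $n^2-n+2$ members.*

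*Proof.* Suppose that an instance with supporter sets in $\mathcal F_n$, possibly with the additional voter, violates SDO. The proof of Lemma 3.2 yields sets $U,S$ for which all voters have nonnegative gain and every pair is separated by some voter. A ballot with a single candidate has negative gain if it separates a pair. So all pairs are separated by the original voters, contradicting Lemma 4.2. Thus $\mathcal F_n$ is robustly SDO.

For $1\le k\le n-1$, the $k$-element members of $\mathcal F_n$ are the $n-k+1$ sets $P_{k-1}\cup\{i\}$ with $i\ge k$ and the $k+1$ sets $P_{k+1}\setminus\{i\}$ with $i\le k+1$. Exactly two sets are listed twice, which leaves $n$. Together with $\emptyset$ and $V$, this gives $n^2-n+2$ members.

Conversely, a larger family contains $n+1$ sets of the same size $k\ge1$. Their incidence vectors satisfy a nontrivial linear relation with integer coefficients. The coefficients sum to zero because the sets have equal size.

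For each set with coefficient $\lambda$, create $|\lambda|$ candidates with this supporter set. Put them into $S$ if $\lambda>0$ and into $U$ if $\lambda<0$. Then $|U|=|S|$, and every voter approves equally many candidates in $U$ and in $S$. Add a voter who approves one candidate of $S$. Now $S$ dominates $U$. However, $U$ is swap-stable, because distinct sets of equal size are incomparable. So the family is not robustly SDO. ∎

## 5 Conclusion & Outlook

Single Dominance Only can be guaranteed on domains much larger than the interval domains. The largest ballot domains have cubic size, and the largest robust supporter domains are about twice as large as Voter Interval.

We did not determine the leading constant of $f(m)$. Lemma 3.11 shows that a full product of three lists can contain further free triples in at most two of the lists. Cantor domains use exactly this freedom, which suggests that they are asymptotically optimal.

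**Conjecture 5.1.** $f(m)=\bigl(\tfrac43\sin^2(\pi/18)+o(1)\bigr)m^3$.

By Lemmas 3.7, 3.9 and 3.11, it would suffice to prove that 3-graphs avoiding $K_4^-$, $C_5^-$ and $F$ have edge density at most $6\gamma+o(1)$. Another open question is how efficiently one can recognize whether a given profile fits into a Cantor domain.
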